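\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SG}{\mathcal{S}_G}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\rt}{$r$--$t$}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\VA}{\operatorname{VA}}

\title{Reduced Arc Labels: Short Proofs for Decision Diagrams\\
in Binary Polynomial Optimization}
\author{Claude}
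\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two theorems of Cooper and Castro on decision diagrams (DDs) for
binary polynomial optimization. One bounds the size of their compact DD by
counting valid antichains. The other shows that a pass over the tight arcs of a
DD yields vectors whose rank is the dimension of a face. We prove both at full
strength from the definitions. Our main simplification concerns the dimension
theorem. We read the collected vectors as reduced arc labels, under which every
node can be reached from the root at zero cost. The label sums of the paths that
end at the terminal then describe both the face and the span of the collected
vectors, so no invariant of the algorithm has to be maintained. The size theorem
follows from one cycle of three implications.

\medskip\noindent
\textbf{Keywords} binary polynomial optimization $\cdot$ decision diagrams
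$\cdot$ face dimension
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In binary polynomial optimization (BPO), one minimizes a polynomial over the
points of $\{0,1\}^V$. The nonlinear monomials form a hypergraph $G=(V,E)$, with
$|e|\ge 2$ for all $e\in E$. Giving each monomial a variable of its own makes
the objective linear and turns the feasible region into the multilinear
set~\cite{DK}
\[
\SG=\Big\{\bz\in\{0,1\}^{V\cup E} :\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
\]
Cutting-plane methods therefore look for inequalities that define
high-dimensional faces, and ideally facets, of $MP_G=\conv(\SG)$.

Decision diagrams (DDs) serve this purpose by storing feasible points as the
paths of a network. Tjandraatmadja and van Hoeve~\cite{TvH} derive
facet-defining cuts from a DD, and show that the binary points of any face are
represented by a sub-diagram. Castro, Cire, and Beck~\cite{CCB} use longest
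paths in a DD to lift an inequality and to bound the dimension of its face. When
only an optimization oracle is available, the dimension can be found by repeated
oracle calls, as in Walter~\cite{Walter}.

Cooper and Castro~\cite{CC} recently introduced a compact DD for $\SG$ and proved
two theorems: (i) the diagram has polynomial size when the number of valid
antichains in each layer is polynomially bounded, and (ii) the dimension of a
face equals the rank of a list of vectors collected in one pass over the tight
arcs of an exact DD. Their proofs, which are elementary, are the only ones we
know. The first goes through a bijection built from poset ideals. The second
establishes a two-part invariant for all tight partial paths by induction over
the layers, and then bounds the rank from each side.

We give shorter proofs of both theorems and use none of their lemmas. The larger
change is in (ii). We regard the vectors that the algorithm stores at the nodes
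as potentials, and we examine a single set: the sums of reduced labels along the
paths that end at the terminal. Its convex hull is a translate of the face, and
its affine hull is the span of the collected vectors. For (i) we keep the
antichain chosen in~\cite{CC} and shorten the argument around it.

The statements, the compact DD, and the algorithm are due to Cooper and Castro,
and the tool that we bring to them is classical. Reducing arc costs by node
potentials is standard in network optimization~\cite{EK,Johnson}. Choosing the
potentials so that the labels vanish on a spanning tree is familiar from voltage
graphs and gain graphs~\cite{GT,Zaslavsky}, and from path profiling~\cite{BL}.
Result (i) is also close to the work of Bova and Slivovsky~\cite{BS}, who bound
the size of an ordered binary DD by counting residual formulas and, for variable
convex formulas, index these by maximal restrictions of active clauses.

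Section~\ref{sec:dds} fixes the notation and recalls the compact DD.
Section~\ref{sec:size} proves the size theorem, and Section~\ref{sec:dimension}
proves the dimension theorem; both keep their numbers from~\cite{CC}.
Section~\ref{sec:conclusions} closes with some remarks on scope.

\section{Decision diagrams and the multilinear set}
\label{sec:dds}

This section describes DDs with vector labels, so that ordinary and compact
diagrams can be handled together. A DD $B=(N,A)$ is a finite directed graph,
possibly with parallel arcs, whose nodes are split into layers
$N_1=\{r\},N_2,\ldots,N_{n+1}=\{t\}$. Every arc goes from one layer to the next
and carries a label $\chi(a)\in\mathbb{R}^d$. We discard nodes that lie on no
\rt\ path. An \rt\ path $P$ encodes the point $z(P)=\sum_{a\in P}\chi(a)$, and
$B$ is \emph{exact} for a set $Q$ if $Q$ is the set of encoded points.

An ordinary binary DD for $Q\subseteq\{0,1\}^n$ is the case in which an arc
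leaving $N_i$ is labeled by the $i$-th unit vector if it assigns the value one,
and by $\bzero$ otherwise.

\subsection{The compact DD}
\label{subsec:compact}

We now recall the construction of~\cite{CC}. Fix an order
$\sigma=(v_1,\ldots,v_n)$ of $V$. For $i\in\{0,\ldots,n\}$, let
$U_i=\{v_1,\ldots,v_i\}$, and let $\A_i$ be the set of \emph{active} hyperedges,
namely those that meet both $U_i$ and $V\setminus U_i$. We identify an assignment
with the set $X\subseteq V$ of vertices of value one. Its \emph{state} after $i$
decisions is
\begin{equation}\label{eq:state}
s_i(X)=\{e\in\A_i:\ e\cap U_i\subseteq X\}.
\end{equation}
The nodes in layer $N_{i+1}$ of the \emph{compact DD} are the distinct states
$s_i(X)$. Each node $s\in N_i$, with $i\le n$, has one outgoing arc for each
value $b\in\{0,1\}$ of $v_i$, and this arc leads to
\[
\{e\in\A_i:\ (e\notin\A_{i-1}\text{ or }e\in s)\text{ and }
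(v_i\notin e\text{ or }b=1)\}.
\]
This rule agrees with \eqref{eq:state}. Indeed, a hyperedge $e\in\A_i$ lies
outside $\A_{i-1}$ exactly when $e\cap U_{i-1}=\emptyset$. Hence, if
$s=s_{i-1}(X)$ and $b$ is the value of $v_i$ under $X$, the two conditions say
that $e\cap U_{i-1}\subseteq X$ and $e\cap\{v_i\}\subseteq X$.

The labels lie in $\mathbb{R}^{V\cup E}$. The $0$-arc leaving $s\in N_i$ has
label $\bzero$. The label of the $1$-arc has a one at $v_i$ and at every $e\in s$
whose last vertex is $v_i$, and zeros elsewhere. A hyperedge $e$ with last vertex
$v_i$ belongs to $\A_{i-1}$ because $|e|\ge2$. By \eqref{eq:state}, the path of
$X$ thus has $z_e=1$ if $e\subseteq X$ and $z_e=0$ otherwise, so the compact DD is
exact for $\SG$.

\section{DD size and valid antichains}
\label{sec:size}

This section bounds the number of states. Let $\R_i=\{e\cap U_i: e\in\A_i\}$. A
family $\C\subseteq\R_i$ is a \emph{valid antichain} if no member of $\C$ contains
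another, and every $R\in\R_i$ with $R\subseteq\bigcup\C$ is contained in some
member of $\C$. Write $\VA_i(\sigma)$ for the set of valid antichains in $\R_i$,
and put $W(\sigma)=\max_i|\VA_i(\sigma)|$.

\begin{theorem}[{\cite[Theorem~1]{CC}}]
\label{thm:size}
The compact DD of $G=(V,E)$ under the order $\sigma$ has at most
$|V|\,W(\sigma)+1$ nodes and $2|V|\,W(\sigma)$ arcs. Hence, if every hypergraph
in a class has an order with $W(\sigma)\le q(|V|,|E|)$ for a fixed polynomial
$q$, then the corresponding compact DDs have polynomial size. If $q$ is constant,
they have $O(|V|)$ nodes and arcs.
\end{theorem}

\begin{proof}
Given a state $s_i(X)$, let $\C$ consist of the maximal sets among the members
of $\R_i$ contained in $X$. For every $R\in\R_i$,
\[
R\subseteq X
\ \Longrightarrow\ R\subseteq M\text{ for some }M\in\C
\ \Longrightarrow\ R\subseteq{\textstyle\bigcup}\,\C
\ \Longrightarrow\ R\subseteq X .
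\]
These conditions are therefore equivalent, so the antichain $\C$ is valid and
$s_i(X)=s_i(\bigcup\C)$. Thus $\C\mapsto s_i(\bigcup\C)$ maps $\VA_i(\sigma)$ onto
$N_{i+1}$. Each of the $|V|$ non-terminal layers then has at most $W(\sigma)$
nodes, and two arcs leave each such node.
\end{proof}

The theorem does not need this map to be injective, but it is. A valid antichain
$\C$ is contained in the family $\{e\cap U_i: e\in s_i(\bigcup\C)\}$, and every
set in that family lies in a member of $\C$. So $\C$ is recovered from its state
by taking the maximal sets of the family. This gives the exact count
$|N_{i+1}|=|\VA_i(\sigma)|$ of \cite[Lemma~1]{CC} as well.

\section{Face dimension from reduced labels}
\label{sec:dimension}

We now turn to the dimension theorem. Let $B$ be any DD that is exact for a set
$Q$, and let $\bpi^\top\bz\le\pi_0$ be valid for $Q$, with nonempty face
$F(\bpi)=\{\bz\in\conv(Q):\bpi^\top\bz=\pi_0\}$. Call an \rt\ path $P$
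\emph{tight} if $\bpi^\top z(P)=\pi_0$. A convex combination of points of $Q$
attains $\pi_0$ exactly when all its points of positive weight do, so
\begin{equation}\label{eq:face}
F(\bpi)=\conv\{z(P): P\text{ is tight}\}.
\end{equation}

\subsection{The tight sub-diagram}
\label{subsec:tight}

Let $B^\pi$ consist of the nodes and arcs that lie on tight paths. In particular,
within $B^\pi$ every node can be reached from $r$ and can reach $t$. We need the
following standard property of longest paths (compare \cite[Corollary~1]{TvH}).

\begin{lemma}
\label{lem:tight}
The \rt\ paths of $B^\pi$ are exactly the tight paths of $B$.
\end{lemma}

\begin{proof}
Give each arc $a$ the length $\bpi^\top\chi(a)$, and let $L(u)$ be the length of
a longest $u$--$t$ path in $B$. Tight paths are longest paths, and so are their
suffixes. Hence every arc $(u,u')$ of $B^\pi$ has length $L(u)-L(u')$, and every
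\rt\ path of $B^\pi$ has length $L(r)-L(t)=\pi_0$. The converse holds by the
definition of $B^\pi$.
\end{proof}

Algorithm~\ref{alg:dimension} restates the procedure of \cite[Algorithm~3]{CC}.
It assigns a vector $\rep[u]$ to each node of $B^\pi$ exactly once. The arcs
within a layer may be taken in any order.

\begin{algorithm}[ht]
\caption{The dimension certificate of Cooper and Castro}
\label{alg:dimension}
\begin{algorithmic}[1]
\Require A DD $B$ exact for $Q$, and a valid inequality
$\bpi^\top\bz\le\pi_0$ with $F(\bpi)\ne\emptyset$
\State Form $B^\pi$, set $\rep[r]\gets\bzero$, and let $\M$ be an empty list
\For{each arc $a=(u,u')$ of $B^\pi$, layer by layer from the root}
  \If{$\rep[u']$ has not been assigned}
    \State $\rep[u']\gets\rep[u]+\chi(a)$ \label{line:first}
  \Else
    \State append $\rep[u]+\chi(a)-\rep[u']$ to $\M$ \label{line:other}
  \EndIf
\EndFor
\State \Return $\rank(\M)$
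\end{algorithmic}
\end{algorithm}

\subsection{Reduced labels and the dimension theorem}
\label{subsec:reduced}

Using the final values of $\rep$, define the \emph{reduced label} of an arc
$a=(u,u')$ of $B^\pi$ by
\[
\delta(a)=\rep[u]+\chi(a)-\rep[u'],
\]
and let $\delta(p)$ be the sum of the reduced labels along a path $p$. By
line~\ref{line:first}, every node other than $r$ is entered by an arc of reduced
label $\bzero$. By line~\ref{line:other}, $\M$ lists the reduced labels of all
remaining arcs. Below, $a\circ p$ is the arc $a$ followed by the path $p$.

\begin{theorem}[{\cite[Theorem~2]{CC}}]
\label{thm:dimension}
We have $\aff F(\bpi)=\rep[t]+\spn(\M)$. In particular,
Algorithm~\ref{alg:dimension} returns $\dim F(\bpi)$.
\end{theorem}

\begin{proof}
Consider the set
\[
T=\{\delta(p):\ p\text{ is a path of }B^\pi\text{ that ends at }t\},
\]
where $p$ may start at any node. The empty path at $t$ gives $\bzero\in T$. Each
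element of $T$ is a sum of reduced labels. Each reduced label is a difference
$\delta(a)=\delta(a\circ p)-\delta(p)$ of elements of $T$, with $p$ any path of
$B^\pi$ from the head of $a$ to $t$. Therefore $\aff(T)=\spn(T)=\spn(\M)$.

Any path can be extended backwards to $r$ along arcs of reduced label $\bzero$,
so the \rt\ paths $P$ of $B^\pi$ already produce all of $T$. On such a path the
sum telescopes to $\delta(P)=z(P)-\rep[t]$. Lemma~\ref{lem:tight} and
\eqref{eq:face} now give $F(\bpi)=\rep[t]+\conv(T)$, and taking affine hulls
completes the proof.
\end{proof}

Since the labels are arbitrary, Theorem~\ref{thm:dimension} covers both settings
of~\cite{CC}: ordinary exact DDs for any $Q\subseteq\{0,1\}^n$, and the compact DD
for $Q=\SG$. Example~\ref{exa:edge} illustrates the latter.

\begin{example}\label{exa:edge}
Let $G$ consist of the single hyperedge $e=\{v_1,v_2\}$, with coordinates
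$(z_{v_1},z_{v_2},z_e)$, and take the inequality $z_e-z_{v_1}\le0$. The tight paths
encode $(0,0,0)$, $(0,1,0)$, and $(1,1,1)$. The middle nodes $\emptyset$ and $\{e\}$
receive the vectors $(0,0,0)$ and $(1,0,0)$. If $t$ is first reached from $\{e\}$,
then $\rep[t]=(1,1,1)$. The two arcs from the middle node $\emptyset$ to $t$ have
reduced labels $(-1,-1,-1)$ and $(-1,0,-1)$, and these form $\M$. Together with
$\bzero$ they also form $T$, which is the set of tight points shifted by
$-\rep[t]$. The rank is two, so the inequality defines a facet of the tetrahedron
$MP_G$.
\end{example}

Cancelling a common suffix is an idea that our proof shares with~\cite{CC}.
There, it is applied to two complete paths, which are built for each vector of
$\M$ and checked to be tight. That step and the opposite inequality both rest on
\cite[Lemma~2]{CC}, which shows, by an induction with one case for each branch of
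the algorithm, that $\rep[u]$ encodes a tight prefix and that all other tight
prefixes to $u$ agree with it modulo $\spn(\M)$. Neither assertion is used above.
Once paths may start at any node, comparing $T$ with $\M$ amounts to comparing
partial sums with their terms, and the arcs of reduced label $\bzero$ show that the
extra paths add no new points.

\section{Conclusions}
\label{sec:conclusions}

This paper gave short, self-contained proofs of the size and dimension theorems
of Cooper and Castro. The size bound needs only a surjection from valid
antichains to states. The dimension formula needs only that $\rep[r]=\bzero$ and
that every other node of the tight sub-diagram is entered by an arc of reduced
label $\bzero$. The layers matter only as a topological order, so the same proof
applies to multivalued DDs, to DDs with long arcs, and to any finite acyclic
network with vector labels.

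The algorithm itself is unchanged, and so are its limits. It requires an exact
DD, which may be exponentially large, and Theorem~\ref{thm:size} does not say how
to find an order with few valid antichains.

\end{document}
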